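# Complexity Classifications for Interval Markov Chains and MDPs Against Linear Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much nondeterminism can be added to a Markov chain before LTL model checking becomes harder. Formulas may name the states, and a scheduler resolves choices and intervals anew at every step. We first show that on every fixed strongly connected MDP that is neither a Markov chain nor a Kripke structure, it is 2EXPTIME-hard to tell whether the maximal probability of a formula is close to 0 or close to 1. One arbitrarily narrow interval suffices. We then fix an arbitrary graph of probabilistic, interval and nondeterministic states, with positive probabilities and interval bounds given in the input. The exact threshold problem is in P, PSPACE-complete, EXPSPACE-complete or 2EXPTIME-complete, and simple conditions on the graph determine which.

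## 1 Introduction

The cost of checking linear temporal logic (LTL) on a probabilistic system depends on whether the system also makes choices. The problem is PSPACE-complete for Markov chains (MCs) and 2EXPTIME-complete for Markov decision processes (MDPs) [10]. The second exponential comes from determinising an automaton for the formula.

For MCs, determinisation can be replaced by unambiguous automata [11, 3]. Li, Liu, Turrini, Hahn and Zhang [16] use reverse deterministic automata to carry this approach over to parametric and interval MCs. In their work each uncertain probability is chosen once and for all. Under the other standard reading of intervals [21], a probability may change during the run. One may then hope to avoid determinisation at least when the intervals are narrow and cannot remove transitions, or when the model has very few decisions.

In this paper, we show that in general this is impossible, and we identify the exceptions. There are two results, both for formulas that can name the states.

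- **Strongly connected models (Theorem 1).** On every fixed strongly connected MDP other than an MC or a Kripke structure, even approximating the maximal probability is 2EXPTIME-hard. An example is a coin whose bias may vary in $[0.49,0.51]$. For this coin, deciding whether the probability is exactly 0 or 1 is in PSPACE, but no single exponential algorithm separates 0.01 from 0.99.
- **Arbitrary graphs (Theorem 2).** We fix the graph and the kind of each state, and treat the numbers as parameters whose values are part of the input. We classify the exact threshold problem for every such graph. A single decision, taken once, can make it EXPSPACE-complete. The option to stop tossing a coin can make it 2EXPTIME-complete.

The classical lower bound needs a scheduler that can force transitions, so it does not apply to such a coin. Theorem 1 instead builds a reliable channel from a small bias and runs an interactive proof over it. Theorem 2 must also handle components that the run soon leaves. There we evaluate a circuit in tiny deviations of the optimal values, arranged so that all incorrect computations cancel exactly.

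*Related Work.* Interval models have been checked against ω-regular properties in [9, 5, 24]. Bahmani et al. [1] show that qualitative LTL analysis of interval MDPs is 2EXPTIME-complete. Like the bound of [10], this is a worst case over all models, and it has no analogue for interval MCs with positive lower bounds. Kuhtz and Finkbeiner [15] study how the structure of a Kripke structure affects LTL model checking. EXPSPACE-hardness caused by one quantifier alternation is known from [23, 4], and our purely nondeterministic EXPSPACE cases adapt that idea. Our interactive proof is a variant of the protocol of Goldwasser, Kalai and Rothblum [13]. The coin above is a Santha–Vazirani source [20]. We know of no earlier classification of the quantitative problem.

## 2 Preliminaries

*Linear Temporal Logic.* We use LTL with the operators $\mathsf X$ and $\mathsf U$. We also interpret it on finite words. A word of length $k$ has positions $0,\dots,k$, and at the last one no letter and no formula $\mathsf X\psi$ holds.

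The *type* of an infinite word is the set of subformulas of $\varphi$ that it satisfies. The type of $s\pi$ is a function $\mathrm{pre}_s$ of the type of $\pi$, computable in polynomial time. This is the reverse determinism used in [16]. We extend the notation to $\mathrm{pre}_h$ for finite words $h$.

We also use *stuttering* [14]: the words $uv^k\pi$ have the same type for all $k\ge|\varphi|$.

*Complexity Theory.* 2EXPTIME equals alternating exponential space [7]. Deciding whether a graph has a path satisfying an LTL formula is in PSPACE. Satisfiability is PSPACE-hard, also on finite words over a fixed alphabet [22].

Rational arithmetic, graph reachability and solving linear systems are in NC. So is computing the probability that an unambiguous Büchi automaton accepts the run of an MC [3]. NC computations need only polylogarithmic space [6]. Hence an NC computation on an exponentially long input, itself generated in polynomial space, can be done in polynomial space. The same holds one exponential higher. In particular, LTL probabilities of MCs are computable in polynomial space.

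## 3 Interval Markov Chains, MDPs and Probabilistic LTL

### 3.1 Markov Decision Processes

**Definition 1.** An *MDP* consists of a finite set $S$ of states, an initial state, and for each $s\in S$ a non-empty rational polytope $D_s$ of distributions on $S$.

An MDP with finitely many actions is represented by taking convex hulls. The *weight* of a pair of states is $\mathrm{wt}(s,t)=\max_{d\in D_s}d(t)$. The *edges* are the pairs of positive weight, and the weight of a path is the product of the weights of its edges. We assume that all states are reachable. The MDP is an MC if every $D_s$ is a point, and a *Kripke structure* if every edge has weight 1.

A *scheduler* chooses an element of $D_s$ after every history ending in $s$. As in [16], the atomic propositions are the states. Our upper bounds therefore hold for every labelling.

Let $\mathrm{val}(\varphi)$ be the maximal probability of $\varphi$, and let $V(h)$ be the maximal probability after the history $h$. If $h$ ends in $s$, then

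$$V(h)=\max_{d\in D_s}\sum_t d(t)\,V(ht).\tag{1}$$

The *threshold problem* asks whether $\mathrm{val}(\varphi)\ge\theta$, given $\varphi$ and a rational $\theta$.

The formula has a deterministic parity automaton whose states have exponential length and whose transitions are computable in exponential time [19]. On the product with the MDP, some optimal scheduler is memoryless and chooses vertices, and the values are computable in polynomial time [8, 2]. So the threshold problem is always in 2EXPTIME.

**Theorem 1.** *Fix a strongly connected MDP. If it is an MC or a Kripke structure, its threshold problem is in PSPACE. Otherwise the problem is 2EXPTIME-complete, and for every fixed $\varepsilon\in(0,1/2)$ it is 2EXPTIME-hard to distinguish $\mathrm{val}(\varphi)\ge1-\varepsilon$ from $\mathrm{val}(\varphi)\le\varepsilon$.*

### 3.2 Interval Markov Chains and Schemes

In an *interval MC*, $D_s$ consists of the distributions that respect a lower and an upper bound on each edge. Given an order on the successors, the *greedy* distribution starts from the lower bounds and hands out the remaining mass in that order, up to the upper bounds. It maximises the probability of every initial segment of the order. It therefore attains (1) when the successors are sorted by decreasing value [12].

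**Corollary 1.** *Fix a strongly connected interval MC with positive lower bounds on its edges, in which some state admits two distributions. Approximating $\mathrm{val}(\varphi)$ within any constant below $1/2$ is 2EXPTIME-hard. Deciding $\mathrm{val}(\varphi)=0$ and deciding $\mathrm{val}(\varphi)=1$ are in PSPACE.*

*Proof.* The first claim is an instance of Theorem 1. For the second, all memoryless schedulers induce the same graph on the product. So the value is 0 or 1 exactly when this holds in any one MC within the intervals. ∎

**Definition 2.** A *scheme* is a finite graph with an initial state, in which every state is reachable, has a successor, and is declared *probabilistic*, *interval* or *nondeterministic*. An *evaluation* turns it into an interval MC by assigning rational data to the outgoing edges:

- a probabilistic state gets positive probabilities;
- an interval state gets intervals with positive lower bounds that admit a distribution, where point intervals are allowed;
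- a nondeterministic state gets $[0,1]$ on every edge.

Schemes without interval states are the graphs of turn-based MDPs.

**Definition 3.** A state with at least two successors is *random* if it is probabilistic or interval, and a *decision state* if it is interval or nondeterministic. A state is *fractional* if it can reach a random state in zero or more steps, and *Boolean* otherwise. A decision state is *contested* if it has two fractional successors.

A strongly connected component (SCC) is *R-branching* if one of its random states has two successors in it, and *N-branching* if one of its nondeterministic states does. In either case it is *branching*. Otherwise it is *thin*.

At Boolean states $V$ is 0 or 1. A thin SCC is a single state or a simple cycle.

**Theorem 2.** *Fix a scheme, and let the evaluation, the formula and the threshold be the input. The first of the following cases that applies gives the complexity of the threshold problem.*

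- **(a)** *It is 2EXPTIME-complete if an R-branching SCC contains a contested state.*
- **(b)** *It is EXPSPACE-complete if*
  - **(b1)** *a branching SCC contains a random state and a decision state, possibly the same; or*
  - **(b2)** *there are an R-branching and an N-branching SCC, one reachable from the other; or*
  - **(b3)** *a contested state lies on a path between two R-branching SCCs.*
- **(c)** *It is PSPACE-complete if some SCC is branching.*
- **(d)** *It is in P otherwise.*

*For each scheme, the lower bound already holds for one fixed evaluation.*

*Example 1.* Let a probabilistic state $c$ lead to *heads* or *tails*, and let both lead to a nondeterministic state $d$. From $d$ one may return to $c$ or stop by moving to $e$. If $e$ is a sink, the problem is EXPSPACE-complete by (b1). If $e$ tosses one last coin between two sinks, then $d$ is contested and the problem is 2EXPTIME-complete.

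### 3.3 From Turing Machines to LTL

We use two standard devices. The first reads a finite word off a path.

Let $\mathit{mark}$ be a formula, let $[a]$, for $a\in\Delta$, be mutually exclusive formulas, and put $\mathit{go}=\bigvee_a[a]$. Call the positions satisfying $\mathit{mark}$ *marks*. A path *spells* $a_1\dots a_k$ if its $i$-th mark satisfies $[a_i]$ for $i\le k$, and it has a $(k+1)$-th mark, which violates $\mathit{go}$. We call that mark *final*. Put

$$\mathit{fin}(\chi)=(\mathit{mark}\to\mathit{go})\ \mathsf U\ (\mathit{mark}\wedge\neg\mathit{go}\wedge\chi).$$

At the start of a path, this says that the path spells a word and that $\chi$ holds at the final mark. It keeps its truth value up to that mark.

**Lemma 1.** *From a formula $\psi$ over $\Delta$ one can construct in polynomial time a formula $\psi'$ such that, on a path spelling $w$, the first mark satisfies $\psi'$ if and only if $w\models\psi$.*

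*Proof.* Keep the Boolean connectives and put

$$a'=[a],\qquad(\mathsf X\psi)'=\mathit{go}\wedge\mathsf X(\neg\mathit{mark}\ \mathsf U\ (\mathit{mark}\wedge\psi')),$$

$$(\psi\,\mathsf U\,\chi)'=(\mathit{mark}\to\mathit{go}\wedge\psi')\ \mathsf U\ (\mathit{mark}\wedge\chi').$$

Induction on $\psi$ shows that the marks up to the final one behave as the positions of $w$. ∎

The second device encodes computations in space $N=2^n$, as in [23, 10]. A *row* is a string of $N$ cells over a fixed finite set. The initial row is constant after its first $n$ cells. A fixed *rule* determines cell $j$ of the next row from one of finitely many *choices*, cells $j-1,j,j+1$ of the current row, and cell $j-1$ of the next row. Cells beyond the ends have default values. The rule is total, so it applies to arbitrary rows.

We write each cell after its $n$-bit address, and separate rows by a letter that records the choice. A word is *well-formed* if it is a prefix of such a sequence with the right addresses, whatever its cells are. A cell is *correct* if it is the one prescribed by the initial row or by the rule.

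For a well-formed $w$ whose last row is incomplete, $\mathrm{next}(w)$ is the required address bit or the correct next cell. An address $j<N$ is *bad for $w$* unless $w$ is well-formed, ends with a complete row containing the accepting state, and has only correct cells at address $j$. Thus $w$ is an accepting run exactly when no address is bad.

**Lemma 2.** *The following have formulas of size polynomial in $n$:*

1. *$w$ is well-formed; its last row is complete; its last row contains a given cell;*
2. *$j$ is bad for $w$, where the bits of $j$ are given as constant propositions;*
3. *$\mathrm{next}(w)=a$.*

*Proof.* Well-formedness compares positions at distance $O(n)$, and the last row is the part followed by no separator. "The address starting here is $j$" is a conjunction of $n$ equivalences. So the same address in the next row is found by one until, and neighbouring cells lie at distance $O(n)$. This gives the first two items.

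When a cell is due, its address consists of the last $n$ letters of $w$. Each of these can be read from every earlier position by one eventually operator and at most $n$ next operators. So the third item is expressed in the same way as the second. ∎

## 4 Strongly Connected Models

In this section we prove Theorem 1. We first need a verifier that tolerates a coin which the prover can bias. Call a sequence of tosses *$p$-bounded* if each shows heads with probability at most $p$, given everything before it.

**Lemma 3.** *Let $L\in$ 2EXPTIME and let $p\in(0,1)$ be rational. There is a Turing machine that in each step receives a bit from a prover and then a toss, with the following properties. On input $x$ it uses space $\mathrm{poly}(m)$ and time $2^{\mathrm{poly}(m)}$, where $m=2^{\mathrm{poly}(|x|)}$.*

1. *If $x\in L$ and the tosses are independent with heads probability $p$, some prover makes it accept with probability at least $1-2^{-m}$.*
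2. *If $x\notin L$ and the tosses are $p$-bounded, it accepts with probability at most $1/2$, whatever the prover does.*

*Proof.* Take a deterministic machine for $L$ that halts within $2^m$ steps and then stays in place. Let it accept with an empty tape and the head on cell 0. Run it on a cyclic tape of length $T=2^{m+1}$.

Let $f_t(z)$ be the pair of cells $2z+t$ and $2z+t+1$ at time $t$, where $z\in\{0,1\}^m$ is read modulo $2^m$. Then $f_{t+1}(z)=g(f_t(z),f_t(z+1))$ for a fixed function $g$, and $x\in L$ if and only if $f_T(0)$ has a fixed value.

Let $b=Cm$ for a large constant $C$, and work in a prime field of size between $2^b$ and $2^{b+1}$. Regard pairs of cells as field elements and $g$ as a polynomial of constant degree. Extend multilinearly both $f_t$ and the indicator $E(z,u,v)$ of "$u=z$ and $v=z+1$". Then

$$f_{t+1}(z)=\sum_{u,v\in\{0,1\}^m}E(z,u,v)\,g(f_t(u),f_t(v))$$

for all $z$, since both sides are multilinear and agree on Boolean points. The verifier can evaluate $E$ and $f_0$ by direct summation within its resources.

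The verifier holds a claimed value of $f_{t+1}$ at one point, initially the accepting value of $f_T(0)$. It removes the $2m$ summations by the sum-check protocol [17]. For each variable in turn, the prover sends the remaining sum as a polynomial in that variable. The verifier checks that its values at 0 and 1 add up to the claim, and takes its value at a random element as the new claim.

This leaves a claim about $E(z,u,v)g(f_t(u),f_t(v))$ for two points $u,v$. The prover sends the restriction of $f_t$ to the line through $u$ and $v$. The verifier checks the claim against it, and takes its value at a random element as a claim about $f_t$. At $t=0$ it checks the claim itself. All messages have degree $O(m)$, so they can be stored.

Each random element is a string of $b$ tosses, and the verifier rejects if the string has fewer than $pb/2$ heads. There are $T(2m+1)$ such strings. With independent tosses and a truthful prover, each causes rejection with probability at most $e^{-p^2b/2}$. For large $C$ this gives the first property.

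If a claim is false, any polynomial that passes the check differs from the true one. So only $O(m)$ elements make the next claim true. With $p$-bounded tosses, a given string with at least $pb/2$ heads has probability at most $p^{pb/2}$. A false initial claim is thus accepted with probability $O(Tm^2p^{pb/2})$, which is at most $1/2$ for large $C$. ∎

Now fix a strongly connected MDP that is neither a Kripke structure nor an MC. It has an edge $(r,r^+)$ of weight $p<1$. It also has an edge $e$ whose probability ranges over an interval $[l,u]$ with $l<u$.

A *loop* is a path from $r$ to $r$ that does not visit $r$ in between. Choose a loop $\beta$ through $e$. Since $r$ has two successors, there is another loop $\alpha$. Write the bits 0 and 1 as $\alpha\beta$ and $\beta\alpha$, which have equal length and weight, as in von Neumann's coin trick. Put $\#=\beta\alpha^3\beta$.

Given a number $k$ and a fixed alphabet with binary codes of equal length, the *signal* for a symbol $a$ is the path

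$$\alpha^4\beta\cdot\mathrm{code}(a)\cdot B,\qquad B=\#\,\mathrm{bin}_k(0)\,\#\,\mathrm{bin}_k(1)\cdots\#\,\mathrm{bin}_k(2^k-1)\,\#.$$

Its *toss* is heads if the next edge is $(r,r^+)$. A signal contains $\alpha^4$ only at its start and ends with $\beta$, so signals cannot overlap.

**Lemma 4.**

1. *"The signal for $a$ starts here and has a given toss" has a formula of size polynomial in $k$.*
2. *Under every scheduler, the tosses of successive signals are $p$-bounded.*
3. *Initially, or just after a toss, a scheduler can ensure that another signal occurs almost surely, and that it is the signal for a chosen $a$ except with probability $O((l/u)^{2^k})$.*

*Proof.* To describe $B$, require that the first number is zero, and that each $\#$ is followed by a number, a $\#$ and the next number, until the number $2^k-1$ and its closing $\#$. The toss lies at a fixed distance from that number. This proves the first claim. The second holds because the end of a signal is determined by the history.

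For the third, the scheduler uses fixed distributions of full support until $\alpha^4\beta$ appears, which starts an *attempt*. While the path follows $\mathrm{code}(a)B$, it maximises the probability of the next edge of that path. While the path follows $B$ after another code, it gives $e$ probability $l$ whenever $e$ is due. Otherwise the attempt has failed, and it waits for the next one.

Each attempt yields the right signal with probability $\omega=\mathrm{wt}(\mathrm{code}(a)B)>0$. It yields any given wrong signal with probability at most $\omega(l/u)^{2^k}$, because $B$ contains at least $2^k$ copies of $e$. The expected number of attempts is at most $1/\omega$, which proves the claim. ∎

**Proof of Theorem 1.** The upper bounds were recalled above. For the lower bound, take the verifier of Lemma 3 for a 2EXPTIME-complete language $L$, with $m$ sufficiently large. Choose $n=O(\log m)$, $n>|x|$, so that it uses space $N=2^n$ and time $2^N$. Put

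$$\delta=\tfrac12\min(p,1-p)^n,\qquad R=\big\lceil 6(n+1)^2/(\varepsilon\delta^2)\big\rceil=2^{O(n)},$$

where we may assume that $\varepsilon$ is rational.

Let the marks be the starts of signals. Let the letters be the pairs of a symbol and its toss, with one special symbol serving as the final mark. The formula $\varphi$ requires the path to spell $R$ *sessions* followed by one *record*.

A session is a word $w$ of rows followed by $n$ records. In a separator of $w$, the symbol gives the prover's bit and the toss gives the verifier's coin. The *challenge* of a record is the toss of its last symbol. A record consists of a delimiter and two $O(n)$-bit counters: the number of earlier records, and the number of heads among their challenges.

The $n$ challenges of a session form an address $j$. The session is *won* if $j$ is not bad for $w$. We require that the counters are correct, that all sessions are won, and that the final count of heads is at least $R(pn-\delta/2)$.

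Consecutive counters can be compared bit by bit. Within a session, the bits of $j$ lie at fixed distances from the first record. So $\varphi$ has size polynomial in $n+k$, by Lemmas 1, 2 and 4. The specification can be met with $2^{O(N)}$ symbols, and we take $k=n+O(1)$.

*Suppose $x\in L$.* The scheduler sends true runs of the verifier with the good prover, and gives every toss heads probability $p$. Three things can go wrong.

- A symbol is sent wrongly. By Lemma 4, this has probability at most $\varepsilon/3$ for suitable $k$.
- A run rejects. This has probability at most $R2^{-m}\le\varepsilon/3$.
- There are too few heads. By Hoeffding's inequality, this has probability at most $\varepsilon/3$.

Hence $\mathrm{val}(\varphi)\ge1-\varepsilon$.

*Suppose $x\notin L$,* and fix a scheduler. Let $X_i$ be the number of heads among the challenges of session $i$, plus 1 if the session is won. If the format is violated or the signals cease, count the remaining sessions as lost and their missing challenges as tails. We claim that

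$$\mathbb E[X_i\mid\text{history before session }i]\le1+pn-\delta.\tag{2}$$

By Lemma 3, with probability at least $1/2$ the session does not produce an accepting run. In that case some address $j$, determined before the challenges, loses the session.

Couple the challenges with independent *ideal* tosses of heads probability $p$, so that a challenge is heads only if its ideal toss is. Let $Y$ count the ideal heads. Always $X_i\le1+Y$. If the ideal tosses spell $j$, then $X_i\le Y$: either the challenges also spell $j$ and the session is lost, or they contain fewer heads. This event has probability at least $\delta$, which proves (2).

Satisfying $\varphi$ requires $\sum_iX_i\ge R(1+pn-\delta/2)$. Since $0\le X_i\le n+1$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-R\delta^2/(2(n+1)^2))\le\varepsilon$. ∎

## 5 Lower Bounds for Schemes

The previous construction retries without limit, which is not possible in an SCC that the run may leave. We now give an exact construction that needs no retries.

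### 5.1 Gadgets and Rounds

Fix a branching SCC $K$, a state $r$ with two successors in $K$, and loops $\alpha,\beta$ that begin with these two edges. When we treat $K$ as R-branching we take $r$ random, and when we treat it as N-branching we take $r$ nondeterministic.

Unless stated otherwise, random states get uniform point probabilities. Some constructions select a decision state $s$ and two of its successors $t_1,t_2$. If $s$ is an interval state with $k$ successors, these two edges get the interval $[\frac1{2k},\frac3{2k}]$. For either kind of $s$, the two edges have equal weight. If $t_1,t_2$ have values $x,y$ and the other successors have value 0, then $s$ has value

$$F(x,y)=\kappa_0(x+y)+\kappa|x-y|,\qquad0<\kappa\le\kappa_0\le\tfrac12.\tag{3}$$

**Definition 4.** A *gadget* is a finite tree of paths from $r$. Each leaf is a constant 0 or 1, a *switch* with an input in $\{0,1\}$, or a *port* with an input in $[0,1]$. Ports are at the state $r$. Leaving the tree pays 0, and the value of the gadget is computed by (1).

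The value lies in $[0,1]$ and is 1-Lipschitz in the maximum norm of the inputs. Gadgets can be substituted for ports. Prefixing a path $\rho$, written $\rho\cdot x$, multiplies the value by $\mathrm{wt}(\rho)$.

If $r$ is nondeterministic, the gadget with branches $\alpha\beta\cdot x$ and $\beta\alpha\cdot y$ has value

$$\mathrm{Max}(x,y)=\mathrm{wt}(\alpha\beta)\max(x,y).$$

If $r$ is random, let $G(x,y)$ have branches $\alpha\cdot x$ and $\beta\cdot y$, and put $p=\mathrm{wt}(\alpha)$. When $y\le px$, the successor on $\alpha$ has at least the value of the successor on $\beta$. One greedy distribution is optimal throughout this range, so $G(x,y)=px+qy$ there, with $q>0$. Therefore, for all $x,y\in[0,1]$,

$$\mathrm{Add}(x,y):=G\big(G(1,\alpha\cdot x),\ \alpha\alpha\cdot y\big)=p^2+\lambda(x+y),\qquad\lambda=p^2q\in(0,\tfrac12].$$

Complete binary trees, padded with zeros, extend Max and Add to any fixed number of arguments, all with the same coefficient.

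A *round* is a gadget $R$ whose ports are labelled by letters of an alphabet $\Delta$. Its *marker* is $\mu=\beta\alpha^J\beta$, where $J$ exceeds the depth of $R$. Fix a simple path $\rho_0$ from the initial state to $r$, and let $W=\mathrm{wt}(\rho_0)$.

**Lemma 5.** *Given a formula $\psi_b$ over $\Delta$ for each switch $b$ of a fixed round $R$, one can construct in polynomial time a formula $\varphi$ with $\mathrm{val}(\varphi)=Wv(\epsilon)$, where $v:\Delta^*\to[0,1]$ satisfies*

$$v(w)=\mathrm{wt}(\mu)\,R\big((v(wa))_a,\ ([w\models\psi_b])_b\big).\tag{4}$$

*If $r$ is random, (4) has only one solution with values in $[0,1]$.*

*Proof.* A path wins if it follows $\rho_0$, then follows $\mu R$ repeatedly to ports with letters $w=a_1\dots a_k$, and finally follows $\mu R$ to a leaf 1 or to a switch $b$ with $w\models\psi_b$.

Let $\mathit{mark}$ say that $\mu$ starts here. Let $[a]$ say that the path follows $\mu R$ to a port labelled $a$, where $\mu$ starts again. A branch of $R$ has fewer than $J$ loops, so no other mark lies between these two. Lemma 1 and the formulas $\mathit{fin}(\cdot)$ therefore express the winning condition.

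The value after complete rounds depends only on $w$, and (1) gives (4). If $r$ is random then $\mathrm{wt}(\mu)<1$, so (4) is a contraction. ∎

### 5.2 Computing with Small Deviations

**Lemma 6.** *Let $K$ be R-branching and contain a decision state $s$, and let $\Gamma$ be an alphabet. There are an evaluation and rationals $c$, $\delta>0$ and $\tau\in(0,1]$ with the following property. Suppose that $y:\Gamma^*\to[-\delta,\delta]$ satisfies at each word $u$ one of these instructions:*

1. *$y(u)=i\delta$, with $i\in\{-1,0,1\}$;*
2. *$y(u)=\tau\,y(ua)$;*
3. *only if $s$ is contested: $y(u)$ is $\tau$ times the maximum, or $\tau$ times the minimum, of $y(ua)$ and $y(ub)$, where $|y(ua)|=|y(ub)|=-y(uo)$.*

*Here $a,b,o\in\Gamma$. Given formulas that specify the instruction and its parameters at each $u$, one can construct in polynomial time a formula $\varphi$ with $\mathrm{val}(\varphi)=W(c+y(\epsilon))$.*

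*Proof.* Choose a successor $t_1\in K$ of $s$ and another successor $t_2$, fractional if $s$ is contested. Fix paths $\rho$ from $r$ to $s$ and $\rho_1$ from $t_1$ to $r$.

Put $\Delta=\Gamma\times\{+,-\}$, and let $\bar e$ be the letter $e$ with the opposite sign. Call the port inputs *balanced* if they have the form $c+x_e$ with $x_{\bar e}=-x_e$. We compute the values of several gadgets on balanced inputs, for now with arbitrary $c\in[0,1]$.

*Selecting a port.* The gadget $\mathrm{Test}(x,b)$ follows $\rho$, and has $\rho_1\cdot x$ at $t_1$ and a switch $b$ at $t_2$. Its value is $\mathrm{wt}(\rho)F(\mathrm{wt}(\rho_1)x,b)$. By (3) this is affine in $x$, with a larger slope for $b=0$ than for $b=1$.

Let Sel be the Add of one Test for each letter of $\Delta$. Set the switch of a letter $e$ to 0 and the others to 1. Since the deviations sum to zero, the value is

$$\mathrm{Sel}_e=\ell(c)+\sigma x_e,\qquad0<\sigma\le1,$$

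where $\ell$ is affine and independent of $e$. All other ports have cancelled.

Let $Z(e,f,i)$ be the Add of $\mathrm{Sel}_e$, $\mathrm{Sel}_f$ and two switches with sum $1+i$. Then

$$Z(e,f,i)=z(c)+\lambda^2\big(\sigma(x_e+x_f)+i\big),$$

with $z$ affine. The parameters $e,f,i$ affect only the settings of switches.

*Absolute values.* Let $s$ be contested, and suppose first that $t_2\in K$. Fix a path $\rho_2$ from $t_2$ to $r$, and let $\gamma_i$ be the closed path formed by $\rho$, the edge $(s,t_i)$ and $\rho_i$. The paths $\rho_1\gamma_2$ and $\rho_2\gamma_1$ have equal weight. Following $\rho$ and attaching them at $t_1$ and $t_2$ gives a gadget with value

$$\mathrm{Kink}(x,x')=C\,F(x,x'),\qquad0<C\le1.$$

Put $H(e,f,i)=\mathrm{Kink}(Z(e,f,i),Z(e,\bar e,0))$. The second argument equals $z(c)$, so

$$H(e,f,i)+H(\bar e,\bar f,-i)=4C\kappa_0z(c)+2C\kappa\lambda^2\,\big|\sigma(x_e+x_f)+i\big|.$$

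Balanced inputs have $|x_e|\le1/2$. So for $i=1$ the absolute value signs can be dropped.

*The round.* Let $R$ be the Add of eight arguments: three such pairs, with parameters $(e_1,e_2,1)$, $(e_3,e_4,1)$ and $(e_5,e_6,0)$, and two switches with sum $1+i$. Then

$$\mathrm{wt}(\mu)R=B(c)+\delta i+\frac\tau2\Big(x_{e_1}+x_{e_2}+x_{e_3}+x_{e_4}+|x_{e_5}+x_{e_6}|\Big).\tag{5}$$

Here $\delta=\mathrm{wt}(\mu)\lambda^3$ and $\tau=4C\kappa\lambda^2\sigma\delta\le1$. The function $B$ is affine and independent of the parameters. It maps $[0,1]$ into itself, and we let $c$ be a rational fixed point. Taking $x=0$ and $i=\pm1$ shows that $c\pm\delta\in[0,1]$.

The following settings, with $i=0$ except in the first line, give the required operations.

| $(e_1,\dots,e_6)$ | value of (5) minus $c$ |
|---|---|
| $(e,\bar e,e,\bar e,e,\bar e)$ | $\delta i$ |
| $(e,e,e,\bar e,e,\bar e)$ | $\tau x_e$ |
| $(e,f,e,\bar e,e,\bar f)$ | $\tau\max(x_e,x_f)$ |
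| $(e,f,g,g,e,f)$ | $\tau\min(x_e,x_f)$, provided $\lvert x_e\rvert=\lvert x_f\rvert=-x_g$ |

If $s$ is not contested, take $R=Z$ instead, and define $c$ in the same way. The settings $Z(e,\bar e,i)$ and $Z(e,e,0)$ give the first two operations, with $\delta=\mathrm{wt}(\mu)\lambda^2$ and $\tau=2\sigma\delta$.

*The solution.* For $w\in\Delta^*$, let $u$ be $w$ without signs. Put $x(w)=\pm y(u)$ according to the sign of the last letter, with $+$ for the empty word. The numbers $c+x(we)$, for $e\in\Delta$, lie in $[0,1]$ and are balanced at every $w$.

At $w$, set the switches to execute the instruction for $u$, giving $a$ and $b$ the sign of $w$ and taking $g=(o,+)$. If the sign is negative, negate $i$ and exchange maximum and minimum. By the table, $c+x(w)$ solves (4). By uniqueness it equals $v$.

*A successor outside $K$.* It remains to treat a contested $s$ with $t_2\notin K$. In the solution above, the second argument of Kink is always $z(c)$. So it suffices to supply this constant.

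Let Kink follow $\rho$ and have $\rho_1\cdot x$ at $t_1$. At $t_2$, attach a shortest path to a random state, followed by one edge and the leaf 1. The shortest path has weight 1. That random state cannot reach $K$, so its probabilities affect nothing else in the construction.

Compute $c$ as above, using the function $C\,F(x,x')$ with $C=\mathrm{wt}(\rho)\mathrm{wt}(\rho_1)$. Since $z(c)\pm\lambda^2$ are values of gadgets, $0<z(c)<1$. Give the last edge the probability $\mathrm{wt}(\rho_1)z(c)$. The gadget now has value $C\,F(x,z(c))$, and the same function solves (4). ∎

**Proposition 1.** *If an R-branching SCC contains a decision state, the threshold problem is EXPSPACE-hard. If that state is contested, it is 2EXPTIME-hard.*

*Proof.* We prove the second claim first. Take an alternating machine for a 2EXPTIME-complete language, with space $N=2^n$ and fewer than $2^N$ steps. Let every configuration have successors 0 and 1, and let halting configurations repeat.

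Each cell holds a tape symbol, a clock bit and a borrow bit. The clock bits of a row, least significant first, give its *height*. Every choice decrements the height modulo $2^N$. Choices 0 and 1 apply the corresponding move of the machine, and leave a blank tape without a head unchanged. Choice 2 produces such a blank tape. The separators are $\#_0,\#_1,\#_2$.

Define truth for all rows, whether or not they are configurations. A row of height 0 is true if it contains the accepting state. A row of positive height is the conjunction of its successors 0 and 1 if it contains a universal state, and their disjunction otherwise. Rows with a blank tape and no head are false.

Define $y(u)$ as follows.

- If $u$ is not well-formed, $y(u)=0$.
- Otherwise, if its last row is incomplete, $y(u)=\tau\,y(u\cdot\mathrm{next}(u))$.
- If it ends with a complete row of height 0, $y(u)=\pm\delta$ according to the truth of that row.
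- If it ends with a complete row of positive height, $y(u)$ is $\tau$ times the minimum of $y(u\#_0)$ and $y(u\#_1)$ for a conjunction, and $\tau$ times their maximum for a disjunction.

Let $L=N(n+1)+1$. By induction on $h$, if a well-formed $u$ ends with a complete row of height $h$, then $y(u)=\pm\delta\tau^{Lh}$, with sign $+$ exactly when the row is true. In particular $y$ is well defined. For $h>0$, the three numbers $y(u\#_i)$ have the same absolute value, and $y(u\#_2)<0$. This is the side condition of instruction 3.

Lemmas 2 and 6 give a formula with $\mathrm{val}(\varphi)=W(c+y(\epsilon))$. Give the initial row height $2^N-1$. Then $y(\epsilon)$ is positive if the machine accepts and negative otherwise. So the machine accepts if and only if $\mathrm{val}(\varphi)\ge Wc$.

For the first claim, use a deterministic machine for an EXPSPACE-complete language, and replace the last clause by $y(u)=\tau\,y(u\#_0)$. ∎

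### 5.3 The Remaining Cases

In this subsection, rows are configurations of a deterministic machine for an EXPSPACE-complete language. The machine always halts, and halting configurations repeat. There is one separator, which we take as $\mathrm{next}(w)$ after a complete row. Ports are labelled by the letters of the encoding.

**Proposition 2.** *If an N-branching SCC contains a random state, the threshold problem is EXPSPACE-hard.*

*Proof.* Go from $r$ to the random state. Return to a port along one of its edges, and put a switch on another. Let the round be the Max of one such gadget for each letter. Then (4) reads

$$v(w)=\max_a\big(\nu\,v(wa)+\gamma\,b_a(w)\big),\qquad0<\nu<1,\quad\gamma>0.$$

So $v(\epsilon)\ge\gamma/(1-\nu)$ exactly when some infinite word has switch value 1 at every step. Let $b_a(w)=1$ if $w$ is well-formed, contains no rejecting state, and $a=\mathrm{next}(w)$. Such an infinite word exists exactly when the machine accepts. ∎

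Propositions 1 and 2 cover (a) and (b1).

**Proposition 3.** *Suppose that neither (a) nor (b1) holds. The threshold problem is PSPACE-hard if some SCC is branching, and EXPSPACE-hard if (b2) or (b3) holds.*

*Proof.* Now N-branching SCCs contain no random state, and R-branching SCCs contain no decision state. In a branching SCC $K$, let the round be the Max or the Add of one port per letter and of additional leaves, called *exits*. We use one exit, except in case (b3). Let $A(w)$ be the sum of the values of the exits after $w$.

If $K$ is N-branching, the scheduler can write any word with probability 1 and then exit. Hence

$$\mathrm{val}(\varphi)=W\sup_wA(w).\tag{6}$$

If $K$ is R-branching, solving (4) gives, for constants $\gamma$ and $0<\nu<1/|\Delta|$,

$$\mathrm{val}(\varphi)=W\sum_w\nu^{|w|}\big(\gamma+\nu A(w)\big).\tag{7}$$

Let the exit be a switch with formula $\psi$. Then (6) reaches its largest possible value exactly when $\psi$ is satisfiable, and (7) does so exactly when $\psi$ is valid. This proves PSPACE-hardness.

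For (b2) and (b3), let $K$ be the earlier SCC and $K'$ the later one, with state $r'$ and loops $\alpha',\beta'$. For $j<2N$, let $\omega_j$ be the path that writes $j$ in $n+1$ blocks $\alpha'\beta'$ or $\beta'\alpha'$. These paths have equal length and weight, and diverge only at $r'$.

After an exit, we let the winning paths follow a fixed path to $r'$ and then some $\omega_j$ with $j\in J(w)$. The bits of $j$ lie at fixed distances from the final mark, so formulas $\mathit{fin}(\cdot)$ can read them. Lemmas 2 and 5 therefore extend to the sets $J(w)$ used below. The resulting value is $\Lambda|J(w)|$ if $r'$ is random, and $\Lambda[J(w)\ne\emptyset]$ if $r'$ is nondeterministic. Here $\Lambda>0$ is a rational with $O(n)$ bits.

*Case (b2).* If $K$ is N-branching, let $J(w)$ consist of the addresses $j<N$ that are not bad. Then (6) reaches $W\Lambda N$ exactly when the machine accepts. If $K$ is R-branching, let $J(w)$ consist of the bad addresses. Then (7) reaches its value for the constant function $A=\Lambda$ exactly when the machine rejects.

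*Case (b3).* Let $s$ be the contested state, $t_1$ a successor that reaches $r'$, and $t_2$ another fractional successor. Route the winning paths through $s$ and $t_1$, and now measure $\Lambda$ from $t_1$. We add winning paths, independent of $w$, so that the values $x$ at $t_1$ and $y$ at $t_2$ satisfy

$$x-y=\Lambda|J(w)|-\eta,\qquad0<\eta\le\Lambda.$$

If $t_2$ reaches $r'$, add a path from $t_2$ to $r'$ followed by $\alpha'^k$. Its weight is at most $\Lambda$ for some $k=O(n)$.

Otherwise, let $\rho_1$ be the fixed path from $t_1$ to $r'$, and start all the $\omega_j$ with an extra $\beta'$, adjusting $\Lambda$. As at the end of the proof of Lemma 6, give $t_2$ the fixed value $y=\sum_{i\ge1}\mathrm{wt}(\rho_1\alpha'^i\beta')$. At $t_1$, add the paths $\rho_1\alpha'^i\beta'$ for $1\le i\le k$. Then $\eta$ is the tail of the series, which is at most $\Lambda$ for some $k=O(n)$.

Use two exits, one with a set $J(w)\subseteq\{0,\dots,N-1\}$ and one with its complement in $\{0,\dots,2N-1\}$. By (3), the value of an exit is affine in the size of its set as long as the set is non-empty. For the empty set it is strictly larger than this affine function. Hence

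$$A(w)=A_0+A_1[J(w)=\emptyset],$$

where $A_0$ and $A_1>0$ are computable in polynomial time.

If $w=uj^*$, where $j^*$ consists of $n$ address bits, let $J(w)$ contain the addresses below $j^*$ that are bad for $u$, and also $j^*$ if it is not bad for $u$. For other words put $J(w)=\{0\}$. Then $J(w)$ is empty exactly when $w=uj^*$ and $j^*$ is the least bad address for $u$. So (7) is a computable constant plus

$$WA_1\sum_{u\text{ has a bad address}}\nu^{|u|+n+1}.$$

Take as threshold the value obtained by summing over all $u$. It is reached exactly when the machine rejects. ∎

None of the evaluations in this section depends on the input of the machine.

## 6 Model Checking Algorithms

We now prove the upper bounds of Theorem 2. Decisions that are not contested need no optimisation.

**Lemma 7.** *Some optimal scheduler uses, at every fractional decision state that is not contested, the greedy distribution for the following order: Boolean successors of value 1, then the fractional successor if there is one, then Boolean successors of value 0.*

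*Proof.* Modify an optimal scheduler in this way, and let it play optimally from Boolean states. Greedy distributions maximise the probability of initial segments. So the two runs can be coupled such that, at each such state, the new run moves to the same class as the old one or to an earlier class. The runs agree until one of them enters a Boolean state. At that point either the new run has value 1 or the old run has value 0. So the new run wins whenever the old one does. ∎

**Proposition 4.** *If (a) does not hold, the threshold problem is in EXPSPACE.*

*Proof.* The product with a deterministic parity automaton can be generated in exponential space. It thus suffices to compute its values in NC. We treat the constantly many SCCs $K$ of the scheme in reverse topological order, so the values on leaving $K$ are known.

If $K$ is R-branching, it has no contested state. Lemma 7 fixes all its decisions from known values. What remains is an MC, which is solved by graph reachability and a linear system.

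Otherwise, every vertex distribution at a state of $K$ gives mass to at most one state of $K$. View it as an edge of the product, with a probability $p$ of staying in $K$ and a reward $g$ equal to the expected value collected by leaving. If $p=0$, make it a self-loop. For paths, put

$$p(\pi\pi')=p(\pi)p(\pi'),\qquad g(\pi\pi')=g(\pi)+p(\pi)g(\pi').$$

A memoryless scheduler follows a lasso $\pi\zeta^\omega$, and every lasso is followed by some scheduler. Its value is $g(\pi)+p(\pi)z$. Here $z=g(\zeta)/(1-p(\zeta))$ if $p(\zeta)<1$, and otherwise $z$ is the truth value of the parity condition on $\zeta$.

It suffices to consider $\pi$ and $\zeta$ no longer than the size of the product. Edges have only constantly many different probabilities, so $p$ takes polynomially many values on such paths. For each pair of endpoints, value of $p$ and least priority, compute the largest reward by repeatedly doubling the path length, as for deterministic MDPs in [18]. This takes logarithmically many parallel stages, and the best lasso can be read from the table. ∎

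Call a state *flat* if it reaches no branching SCC. To *unroll* thin SCCs, identify histories that agree after the number of turns in each cycle is capped at $|\varphi|$. By stuttering, identified histories have the same winning continuations.

From a flat state $t$, unrolling gives an MDP of polynomial size. Each of its paths ends in a cycle that determines the type of the path. Hence the set $Q_t$ of types of paths from $t$ has polynomial size and is computable in polynomial time. Moreover, $V(ht)$ is computable in polynomial time from the answers to the *queries* "is $\varphi\in\mathrm{pre}_h(q)$?" for $q\in Q_t$. In particular, case (d) is in P.

**Proposition 5.** *If neither (a) nor (b) holds, the threshold problem is in PSPACE.*

*Proof.* We first compute $V(hs)$ in polynomial space, where $h$ has polynomial length and $s$ lies in a branching SCC $K$.

*Suppose that $K$ is N-branching.* Since (b1) and (b2) fail, no branching SCC reachable from $K$ contains a random state. For each state $t$ reachable from $K$, we give a nondeterministic procedure that outputs a distribution on types. Every output is realised by a scheduler from $t$, and for every history ending in $t$ some output is optimal.

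In a branching SCC, an optimal scheduler follows a single path until it leaves. If it never leaves, guess the type of the path and check it in polynomial space. Otherwise call the procedure for the first state outside. Then guess the path backwards one state at a time, applying $\mathrm{pre}$ to the distribution. This only merges types.

In a thin SCC, unroll the cycle, if there is one. Guess a vertex distribution at each of the polynomially many positions, and make a recursive call for each edge that leaves. Combine the results, summing a geometric series for the capped turn. By stuttering, this is exact and includes an optimal choice.

The recursion has constant depth, so all distributions have polynomial size. By Savitch's theorem, the best output for $hs$ can be found in polynomial space.

*Suppose that $K$ is R-branching.* Every branching SCC reachable from $K$ is R-branching and has no decision state. Let $U$ consist of the states reachable from $K$ that are neither flat nor in a bottom SCC. Since (b3) fails, no state of $U$ is contested. Decision states in $U$ lie in thin SCCs, and their Boolean successors are flat. Fix their choices by Lemma 7.

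The run leaves $U$ almost surely. Indeed, a branching SCC in $U$ has fixed positive probabilities and an outgoing edge. A thin cycle in $U$ has an outgoing edge towards a branching SCC. The source of that edge has two fractional successors, so it is not a decision state, and the edge has a fixed positive probability.

Therefore $V(hs)=\sum_\pi\Pr(\pi)V(h\pi)$, where $\pi$ ranges over the paths from $s$ to the first state outside $U$. The factor $\Pr(\pi)$ is determined by the queries at the Boolean successors of the decision states on $\pi$. If $\pi$ ends in a flat state, $V(h\pi)$ is also determined by queries. Otherwise $\pi$ ends in a bottom SCC that is an MC. Then $V(h\pi)$ is the sum, over all types, of the probability of the type times the answer to one query.

We evaluate this sum with a weighted automaton that reads $\pi$ backwards. In the last case it starts by choosing the type, with its probability as weight. It guesses the answer to each query and stores the guesses as a partial map from types to $\{0,1\}$. When it moves back over a state $t$, it applies $\mathrm{pre}_t$ to the stored types and aborts on a conflict. At the end it checks the stored answers against $h$. Exactly the true answers survive, so its total weight is $V(hs)$.

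Only polynomially many types are ever stored. Each position raises polynomially many queries. Apart from the end of $\pi$, these positions lie in at most $|S|$ thin SCCs. By stuttering, positions in one cycle give no new stored types after $|\varphi|+1$ turns.

So the automaton has exponentially many states and can be generated in polynomial space. Its weights are non-negative and have a finite total. After removing the states that lie on no accepting path of positive weight, the total is the solution of a non-singular linear system. This is an NC computation.

*The initial part.* Finally, unroll the scheme from the initial state up to the first visit to a branching SCC. This gives an MDP of polynomial size, whose terminal values have just been computed. Evaluate its exponentially many memoryless schedulers in parallel and compare the best with $\theta$. This is again an NC computation on an exponentially long input. ∎

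Propositions 1–5, the bound for flat states and the general 2EXPTIME bound prove Theorem 2.

*Remark 1.* Unlike Theorem 1, Theorem 2 does not assert hardness for every evaluation, and the numbers can matter. In the second scheme of Example 1, let $e$ be fair, and insert between $d$ and $c$ a state that moves to a sink with probability $0.9$. Stopping is worth $0$, $1/2$ or $1$. Continuing is worth at most $0.1$ or at least $0.9$, according to the value of that sink. The best decision is then known from the values outside the SCC, and the algorithm of Proposition 4 applies, although the scheme falls under (a).

## 7 Conclusion

In this paper we have given two classifications of quantitative LTL model checking, for formulas that name states and choices that are resolved at every step. Among strongly connected MDPs, only Markov chains and Kripke structures admit a single exponential algorithm, even for approximation. For arbitrary schemes, the position of the decisions relative to the branching SCCs determines the complexity of the exact threshold problem. Reverse determinism yields a polynomial-space algorithm in every case that is not EXPSPACE-hard. It remains open to classify models whose labels hide the states, and individual evaluations of schemes that are not strongly connected.

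## References

1. S. Bahmani, S. Paul, S. Schewe, S. Soudjani, and A. Trivedi. Automata-theoretic verification of interval Markov decision processes. arXiv:2609.21966, 2026.
2. C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
3. C. Baier, S. Kiefer, J. Klein, D. Müller, and J. Worrell. Markov chains and unambiguous automata. *JCSS*, 136, 2023.
4. S. Bansal, Y. Li, L. M. Tabajara, M. Y. Vardi, and A. Wells. Model checking strategies from synthesis over finite traces. In *ATVA*, 2023.
5. M. Benedikt, R. Lenhardt, and J. Worrell. LTL model checking of interval Markov chains. In *TACAS*, 2013.
6. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 6(4), 1977.
7. A. K. Chandra, D. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28(1), 1981.
8. K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Quantitative stochastic parity games. In *SODA*, 2004.
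9. K. Chatterjee, K. Sen, and T. A. Henzinger. Model-checking ω-regular properties of interval Markov chains. In *FoSSaCS*, 2008.
10. C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 42(4), 1995.
11. J.-M. Couvreur, N. Saheb, and G. Sutre. An optimal automata approach to LTL model checking of probabilistic systems. In *LPAR*, 2003.
12. R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.
13. S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 62(4), 2015.
14. A. Kučera and J. Strejček. The stuttering principle revisited. *Acta Informatica*, 41, 2005.
15. L. Kuhtz and B. Finkbeiner. Weak Kripke structures and LTL. In *CONCUR*, 2011.
16. Y. Li, W. Liu, A. Turrini, E. M. Hahn, and L. Zhang. An efficient synthesis algorithm for parametric Markov chains against linear time properties. arXiv preprint, May 2016.
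17. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4), 1992.
18. C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3), 1987.
19. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS*, 3(3), 2007.
20. M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *JCSS*, 33(1), 1986.
21. K. Sen, M. Viswanathan, and G. Agha. Model-checking Markov chains in the presence of uncertainties. In *TACAS*, 2006.
22. A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM*, 32(3), 1985.
23. A. P. Sistla, M. Y. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *TCS*, 49, 1987.
24. J. Křetínský, T. Meggendorfer, and M. Weininger. Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes. arXiv:2207.13660, 2022.
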